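# How Far the Gamma Approximation for Signal-Detection Statistics Can Be Trusted: Sharp Bounds in Finite Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher Criticism, Berk–Jones and other one-sided supremum tests reject when an ordered p-value falls below a boundary. Zhang, Jin and Wu approximate the rejection probability $\alpha$ by the probability $\beta$ that a gamma random walk crosses the rescaled boundary, and state that the approximation is asymptotically exact throughout this family. We determine how far that statement can be taken, for $n$ i.i.d. continuous inputs and search domains $k_0\le i\le k_1$.

The error vanishes uniformly over boundaries if and only if $k_1/n\to0$. A one-sided version, however, holds for every $n$ and every boundary: $\alpha\le\beta$ whenever $\beta\le1/2$, and the constant $1/2$ is best possible. For $\beta\le0.158$ we find the exact smallest and largest values of $\alpha$ at every $n$. With $k_0=1$, $k_1=n/2$ and $n$ large, a reported $0.05$ can stand for an exact value as low as $0.010$. On the same domain, the null error for the $\phi$-divergence tests is $(\log n)^{-1/2+o(1)}$ at thresholds $b\sim\sqrt{2\log\log n}$ with $\alpha$ bounded away from one. The main tool is a finite-sample analogue of Ehrhard's inequality for order statistics.

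## 1. Introduction

Tests for rare and weak signals often compare each ordered p-value with its own cutoff. Examples include Higher Criticism (HC) [6], the Berk–Jones test (B-J) and the $\phi$-divergence tests [11]. Their limit laws are approached slowly, so p-values and power must be calculated at the sample size in hand.

Zhang, Jin and Wu [15], henceforth ZJW, give exact recursions for a general family of such tests. They also propose an approximation. Uniform order statistics can be written as $\Gamma_k/\Gamma_{n+1}$, where $\Gamma_k$ is a sum of $k$ standard exponentials, and the approximation replaces the denominator by $n+1$. Theorem 3.4 of ZJW asserts that this changes the distribution function by a factor $1+o(1)$, for every test in the family whose domain is a range of indices. Their subsequent closed formulas rest on this step.

### 1.1 Limitations of existing results

The replacement amounts to drawing a Poisson number of p-values, with mean $n+1$. Three kinds of comparison between fixed and Poisson sample sizes are available.

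The first concerns a single order statistic, where a binomial tail is compared with a Poisson tail. Hoeffding [9] and Anderson and Samuels [1] found the direction of that comparison, and Arab, Oliveira and Wiklund [2] proved related inequalities for beta laws. These results do not pass to a union of crossing events.

The second covers general events but loses something. Poissonization bounds the probability of an increasing event by twice its Poisson probability [14, Section 5.4]. Density-ratio bounds also lose a constant factor [4]. Diaconis and Freedman [5] give a total variation bound of order $k_1/n$, which does not vanish on the usual domain $k_1=n/2$.

The third is asymptotic. In the Brownian limit, the direction of the error for probabilities below $1/2$ can be deduced from Ehrhard's inequality [7]. This gives no finite-sample guarantee, and the smallest order statistics have no Gaussian limit.

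A recent exact crossing inequality of Li, Zhen and Deng [13] addresses a different comparison, between dependent and independent p-values, under a shape condition on the boundary.

### 1.2 Contribution of this paper

First, we prove a comparison theorem for an arbitrary boundary. As the boundary is rescaled, its crossing probability stays above a beta distribution function that touches it at any prescribed scale (Theorem 3.1). Consequently the gamma approximation is conservative at every level up to $1/2$, for every $n$ (Theorem 3.2). This extends the binomial–Poisson inequality from one order statistic to all boundaries, with no loss in the constant.

Second, we show how inaccurate the approximation can be. Theorem 3.3 gives the exact extreme values of the true probability when the approximation is at most $0.158$. Theorem 3.4 gives their limits at all levels, and shows that the statement in ZJW needs a restriction on $k_1$. Theorem 3.5 finds the order of the error for HC and B-J themselves. The exact recursions of ZJW are not affected.

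Section 2 sets up the problem and explains the method. Section 3 states the results, Section 4 gives numerical values, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Problem Formulation and General Strategy

### 2.1 The tests and their approximation

Let the p-values be i.i.d. with continuous distribution function $D$, so that $D(u)=u$ under $H_0$. The statistics of ZJW have the form
$$S_n=\max_{k_0\le k\le k_1} f(k/n,\,p_{(k)}),\qquad 1\le k_0\le k_1\le n,$$
with $f$ decreasing in its second argument. Let $g(x,\cdot)$ be the inverse of $f(x,\cdot)$, truncated to $[0,1]$. For a threshold $b$, put $u_k=D(g(k/n,b))$. Then
$$\alpha:=P(S_n>b)=P\{U_{(k)}\le u_k\text{ for some }k_0\le k\le k_1\},\tag{1}$$
where the $U_{(k)}$ are the order statistics of $n$ independent uniforms. This is a p-value under $H_0$ and a power under $H_1$. Theorem 3.4 of ZJW approximates it by
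$$\beta:=P\{\Gamma_k\le(n+1)u_k\text{ for some }k_0\le k\le k_1\}.\tag{2}$$

A *boundary* is any vector $(u_{k_0},\dots,u_{k_1})$ with entries in $[0,1]$. Every boundary arises in the family: take $f(k/n,y)=u_k-y$ and $b=0$ under $H_0$.

The one-sided $\phi$-divergence statistic of index $s$ uses $f(x,y)=\operatorname{sgn}(x-y)\sqrt{2nf_s^\phi(x,y)}$, where
$$f_s^\phi(x,y)=\frac{1-x^sy^{1-s}-(1-x)^s(1-y)^{1-s}}{s(1-s)},$$
extended to $s=0,1$ by continuity. The indices $2,1,0,-1$ give $HC^{2004}$, B-J, reverse B-J and $HC^{2008}$.

### 2.2 Strategy and notation

We condition on the position of the walk at step $k$ and follow the non-crossing probability as $k$ grows. Each step consists of an averaging and a truncation. Beta survival functions evolve under the same averaging, even when their shape parameter is not an integer. Counting sign changes, as in the theory of total positivity [12], then identifies a beta function that dominates the non-crossing probability.

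We use the following notation.

* **(N1)** $d_k=(n+1)u_k$ for $k_0\le k\le k_1$, and $d_k=0$ otherwise.
* **(N2)** For real $0<a<c$, $\Gamma_a$ is Gamma$(a,1)$, $B_{a,c-a}$ is Beta$(a,c-a)$, and $Y_{a,c}=cB_{a,c-a}$. We write $Y_a=Y_{a,n+1}$, so that $(n+1)U_{(k)}$ has the law of $Y_k$.
* **(N3)** $\gamma_a(\beta)$ is the $\beta$-quantile of $\Gamma_a$, and $A_a(\beta)=P\{Y_a\le\gamma_a(\beta)\}$.
* **(N4)** $G_\theta(\beta)=\Phi\big(\Phi^{-1}(\beta)/\sqrt{1-\theta}\big)$ for $0\le\theta<1$. Its greatest convex minorant on $[0,1]$ is $\breve G_\theta$.
* **(N5)** $Q_k(x)=P\{x\Gamma_j/\Gamma_k>d_j\text{ for all }j\le k\}$ for $x>0$.

The ratios $\Gamma_j/\Gamma_k$, $j\le k$, are independent of the later part of the walk $(\Gamma_k,\Gamma_{k+1},\dots)$. Hence
$$1-\alpha=Q_{n+1}(n+1),\qquad 1-\beta=E\,Q_{n+1}(\Gamma_{n+1}).\tag{3}$$
For the same reason, the nonincreasing function $\varphi=1-Q_{k_1}$ satisfies
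$$\alpha=E\,\varphi(Y_{k_1}),\qquad\beta=E\,\varphi(\Gamma_{k_1}).\tag{4}$$

## 3. Analytical Results

Theorems 3.1–3.4 apply under both $H_0$ and $H_1$.

### 3.1 Exact bounds

The first theorem compares an arbitrary boundary with a single order statistic of fractional rank.

**Theorem 3.1 (beta envelope).** *Consider any boundary with $0<\alpha<1$. There are real numbers $a\in[k_0,k_1]$ and $\ell\in(0,n+1)$ such that*
$$P\{U_{(k)}\le t\,u_k\text{ for some }k_0\le k\le k_1\}\ \ge\ P(Y_a\le t\ell)\qquad\text{for all }t>0,$$
*with equality at $t=1$. Moreover,*
$$\alpha=P(Y_a\le\ell),\qquad\beta\ge P(\Gamma_a\le\ell).\tag{5}$$

Ehrhard's inequality implies that the Gaussian measure of a convex set, translated along a line, lies below a tangent normal distribution function. Theorem 3.1 is the counterpart for order statistics, with rescaling in place of translation. Its proof does not use the Gaussian result.

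The envelope reduces the sign of the approximation error to a one-dimensional question.

**Theorem 3.2 (the approximation is conservative).** *For every $n$ and every boundary,*
$$0<\beta\le\tfrac12\quad\Longrightarrow\quad\alpha<\beta .$$
*More precisely, keep the $d_k$ fixed. For $N\ge n$, let $\alpha_N$ be the probability (1) for sample size $N$ and boundary $d_k/(N+1)$. If $0<\beta\le1/2$, then*
$$\alpha=\alpha_n<\alpha_{n+1}<\alpha_{n+2}<\cdots,\qquad\alpha_N\to\beta .$$
*No constant larger than $1/2$ makes the implication true for all $n$.*

Thus a test calibrated by (2) controls its type I error at every level up to $1/2$. The scale $n+1$ matters here. With $n$ in its place, the conclusion fails for $k_0=k_1=1$, because $1-(1-u)^n>1-e^{-nu}$.

At conventional levels both extremes of $\alpha$ can be identified.

**Theorem 3.3 (exact extremes).** *For every $n$ and every boundary with $0<\beta\le\Phi(-1)=0.1586\ldots$,*
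$$A_{k_1}(\beta)\ \le\ \alpha\ \le\ A_{k_0}(\beta).$$
*The two bounds are attained by the boundaries that use only $U_{(k_1)}$ and only $U_{(k_0)}$, respectively.*

For integer $k$, the bound $A_k(\beta)$ is the binomial tail $P\{\mathrm{Bin}(n,\gamma_k(\beta)/(n+1))\ge k\}$. In particular,
$$A_1(\beta)=1-\Big(1+\frac{\log(1-\beta)}{n+1}\Big)^n.$$

The theorem also limits any attempt to correct the approximation using only $\beta,n,k_0,k_1$. In the stated range, every such correction errs by at least $\{A_{k_0}(\beta)-A_{k_1}(\beta)\}/2$ on some boundary. The smallest correction that is conservative for all boundaries is exactly $A_{k_0}(\beta)$.

### 3.2 Large-sample accuracy

**Theorem 3.4 (worst-case error).**

*(i) For all $n,k_0,k_1$,*
$$\sup_{\text{boundaries}}|\alpha-\beta|=\sup_t\big|P(Y_{k_1}\le t)-P(\Gamma_{k_1}\le t)\big|\le\frac{k_1+1}{n+1}.$$
*This supremum tends to zero if and only if $k_1/n\to0$.*

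*(ii) Fix $k_0$ and $\beta\in(0,1)$, and let $k_1/n\to\theta\in(0,1)$. Over the boundaries for which (2) equals $\beta$,*
$$\inf\alpha\to\breve G_\theta(\beta),\qquad\sup\alpha\to\max\{\beta,G_\theta(\beta)\}.$$

The order of the upper bound in (i) is that of Diaconis and Freedman [5].

Here is a concrete counterexample to Theorem 3.4 of ZJW as stated. Take $HC^{2008}$ under $H_0$, with $k_0=k_1=\lfloor n/2\rfloor$ and a fixed $b\ne0$. The central limit theorem gives
$$P(S_n\le b)\to\Phi(b),\qquad\text{whereas}\qquad1-\beta\to\Phi(b/\sqrt2).\tag{6}$$

On the domain $1\le k\le\theta n$, the $\phi$-divergence tests are more fortunate, because their critical values diverge. At a fixed level these values are asymptotic to $\sqrt{2\log\log n}$ [6, 10, 11]. The approximation is then consistent, but only at a logarithmic rate.

**Theorem 3.5 (HC, B-J and related tests).** *Fix $s\in[-1,2]$ and $\theta\in(0,1)$. Consider the $\phi$-divergence statistic of index $s$ under $H_0$, with $k_0=1$ and $k_1=\lfloor\theta n\rfloor$. If $b\sim\sqrt{2\log\log n}$ and $\limsup\alpha<1$, then*
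$$\beta-\alpha=(\log n)^{-(1-\theta)+o(1)}.$$

## 4. Numerical Illustration

The table evaluates the limits of the two bounds in Theorem 3.3, for fixed $k_0$ and $k_1/n\to\theta$. The entries come from (N4), not from simulation.

| Approximation $\beta$ | Smallest $\alpha$, $\theta=0.1$ | Smallest $\alpha$, $\theta=0.5$ | Largest $\alpha$ |
|---|---|---|---|
| 0.10 | 0.088 | 0.035 | 0.10 |
| 0.05 | 0.041 | 0.010 | 0.05 |
| 0.01 | 0.0071 | 0.00050 | 0.01 |
| 0.001 | 0.00056 | $6.2\times10^{-6}$ | 0.001 |

The gap widens in the tail, since $G_\theta(\beta)=\beta^{1/(1-\theta)+o(1)}$ as $\beta\to0$. On the default domain of ZJW, $\theta=1/2$, the exact p-value can therefore be roughly the square of the reported one.

## 5. Discussion

The gamma approximation gives valid p-values at all conventional levels, but its accuracy depends on how much of the sample is searched. The sign of the error is less welcome in power calculations: an approximate power of at most $1/2$ always overstates the true power. By Theorem 3.4(ii), an approximate power above $1/2$ can err in either direction. The exact recursions are preferable in both cases.

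Our results concern one-sided tests with index truncation, which is the setting of Theorem 3.4 of ZJW. They do not cover lower truncation of the p-values, as in the modified HC. For $\beta>\Phi(-1)$, we have determined the extremes of $\alpha$ only in the limit.

## Appendix A. Proofs

We use the standard product rules for independent factors:
$$B_{a,c-a}\,B_{c,c'-c}\overset d=B_{a,c'-a},\qquad B_{a,c-a}\,\Gamma_c\overset d=\Gamma_a.\tag{7}$$

### A.1 Proofs of the main theorems

#### A.1.1 Proof of Theorem 3.1

*Step 1: the recursion.* Define
$$T_kh(x)=E\,h(xB_{k,1})=kx^{-k}\int_0^xy^{k-1}h(y)\,dy.$$
Since $\Gamma_k/\Gamma_{k+1}$ is Beta$(k,1)$ and independent of the earlier ratios,
$$Q_{k+1}(x)=1\{x>d_{k+1}\}\,T_kQ_k(x),\qquad Q_{k_0}(x)=1\{x>d_{k_0}\}.$$

Fix $a\in[k_0,k_1]$ and $\ell>0$. For integers $k>a$, put $v_k(x)=P(xB_{a,k-a}>\ell)$. By (7), $T_kv_k=v_{k+1}$.

Let $j=\lfloor a\rfloor$. We claim that $v_{j+1}=T_jw$ for a function $w$ satisfying
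$$w=0\ \text{ on }(0,\ell],\qquad w\ge1\ \text{ on }(\ell,\infty).\tag{8}$$

If $a=j$, take $w=1\{x>\ell\}$. Otherwise take $w=v_{j+1}+xv_{j+1}'/j$ on $(\ell,\infty)$ and $w=0$ elsewhere. The function $v_{j+1}$ is absolutely continuous and vanishes on $(0,\ell]$, so $T_jw=v_{j+1}$.

To check (8), let $I$ be the Beta$(a,j+1-a)$ distribution function and put $z=\ell/x<1$. Then
$$w(x)=1-I(z)+zI'(z)/j.$$
The density $I'(t)$ is proportional to $t^{a-1}(1-t)^{j-a}$, and its second factor is increasing. Thus $I(z)\le zI'(z)/a\le zI'(z)/j$, which proves (8).

*Step 2: sign patterns.* A function *shows* a pattern, such as $(+,-,+)$, if it takes those strict signs at increasing points. Lemma 1 gives two facts:

* The operator $T_k$ creates no new pattern.
* Replacing $h-v$ by $1\{x>d\}h-v$, where $v\ge0$, creates no new pattern that begins with $+$.

By (8) and $0\le Q_j\le1$, the function $Q_j-w$ does not show $(-,+)$, and hence does not show $(+,-,+)$. If $a=k_0$, it is a difference of two indicators of half-lines, so it does not show $(+,-)$ either. If $a=k_1$, no truncation occurs after step $j$.

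Running the recursion up to $n+1$, we obtain the following for every $\ell>0$:

* **(a)** $Q_{n+1}-v_{n+1}$ never shows $(+,-,+)$.
* **(b)** If $a=k_0$, it does not show $(+,-)$.
* **(c)** If $a=k_1$, it does not show $(-,+)$.

*Step 3: choosing the shape.* Put $x_0=n+1$. For each $a\in[k_0,k_1]$, let $\ell(a)\in(0,n+1)$ be the $\alpha$-quantile of $Y_a$, and let $v^a$ be the corresponding function $v_{n+1}$. Then $v^a(x_0)=Q_{n+1}(x_0)$. For fixed $x$, the value $v^a(x)$ is continuous in $a$. The sets
$$\mathcal A_-=\{a:\ Q_{n+1}(x)>v^a(x)\text{ for some }x<x_0\},$$
$$\mathcal A_+=\{a:\ Q_{n+1}(x)>v^a(x)\text{ for some }x>x_0\}$$
are therefore relatively open in $[k_0,k_1]$.

Decreasing $\ell(a)$ slightly makes $Q_{n+1}-v_{n+1}$ strictly negative at $x_0$, while preserving strict positivity at any two given points. Consequently:

* (a) implies that $\mathcal A_-$ and $\mathcal A_+$ are disjoint;
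* (b) implies that $k_0\notin\mathcal A_-$;
* (c) implies that $k_1\notin\mathcal A_+$.

An interval is connected, so these two sets cannot cover $[k_0,k_1]$. For an $a$ outside both,
$$Q_{n+1}(x)\le P(xB_{a,n+1-a}>\ell)\quad\text{for all }x>0,\tag{9}$$
with equality at $x_0$.

Taking $x=(n+1)/t$ proves the first assertion. Taking $x=\Gamma_{n+1}$ and using (3) and (7) proves (5). ∎

#### A.1.2 Proof of Theorem 3.2

Suppose $0<\beta\le1/2$. By Lemma 2, $P(\Gamma_k\le k)>1/2$, so $d_k<k$ for every $k$. Also, some $d_k$ is positive. Hence $0<\alpha_N<1$ for every $N\ge n$.

Apply Theorem 3.1 at sample size $N$, obtaining $a$ and $\ell$. By (5), $P(\Gamma_a\le\ell)\le1/2$, so Lemma 2 gives $\ell<a$.

Now apply $T_{N+1}$ to (9), with $N$ in place of $n$, and evaluate at $N+2$. Since $d_{N+2}=0$, this gives
$$\alpha_{N+1}\ge P(Y_{a,N+2}\le\ell)>P(Y_{a,N+1}\le\ell)=\alpha_N,$$
where the strict inequality is Lemma 2. The limit $\alpha_N\to\beta$ follows from $\Gamma_{N+1}/(N+1)\to1$.

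For sharpness, take $b<0$ in (6). Then
$$\lim\alpha=\Phi(|b|)>\Phi(|b|/\sqrt2)=\lim\beta,$$
and the last value can be arbitrarily close to $1/2$. ∎

#### A.1.3 Proof of Theorem 3.3

The lower bound follows from (4) and Lemma 4 with $a=k_1$.

For the upper bound, $0<\alpha<1$ as in the preceding proof. By (5), $\ell\le\gamma_a(\beta)$, so
$$\alpha\le A_a(\beta)\quad\text{for some }a\in[k_0,k_1].\tag{10}$$

It remains to show that $A_a(\beta)\le A_{k_0}(\beta)$ when $a>k_0$. Consider the nonincreasing function
$$\varphi(x)=P\{xB_{k_0,a-k_0}\le\gamma_{k_0}(\beta)\}.$$
By (7), $E\varphi(\Gamma_a)=\beta$ and $E\varphi(Y_a)=A_{k_0}(\beta)$. Lemma 4 gives the required inequality.

Finally, the boundary whose only nonzero entry is $d_k=\gamma_k(\beta)<k$ has approximation $\beta$ and exact probability $A_k(\beta)$. The choices $k=k_0$ and $k=k_1$ attain the bounds. ∎

#### A.1.4 Proof of Theorem 3.4

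A nonincreasing function with values in $[0,1]$ is, almost everywhere, a mixture of indicators $1\{x\le t\}$ with $t\in[0,\infty]$. By (4), there is thus a random $\tau\in[0,\infty]$ such that
$$\alpha=E\,F_Y(\tau),\qquad\beta=E\,F_\Gamma(\tau),\tag{11}$$
where $F_Y$ and $F_\Gamma$ are the distribution functions of $Y_{k_1}$ and $\Gamma_{k_1}$.

We also use the following consequence of the central limit theorem. If $a/n\to t\in(0,1]$, then
$$\frac{\Gamma_a-a}{\sqrt a}\Rightarrow N(0,1),\qquad\frac{Y_a-a}{\sqrt a}\Rightarrow N(0,1-t).\tag{12}$$

*Part (i).* By (11), $|\alpha-\beta|\le\sup|F_Y-F_\Gamma|$. This supremum is attained on $[0,n+1]$, so a boundary using only $U_{(k_1)}$ achieves it. Lemma 3(ii) bounds it by $(k_1+1)/(n+1)$. By (12), it stays away from zero along any subsequence on which $k_1/n$ has a positive limit.

*Part (ii), supremum.* For large $n$ we have $0<\alpha<1$, since an entry $u_k=1$ would force $\beta\ge P(\Gamma_{k_1}\le n+1)\to1$. Thus (10) holds.

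Along any subsequence with $a/n\to t\in[0,\theta]$, we have $A_a(\beta)\to G_t(\beta)$. This follows from (12) if $t>0$, and from Lemma 3(ii) if $t=0$. Since $G_t(\beta)$ is monotone in $t$,
$$\limsup\,\sup\alpha\le\max\{\beta,G_\theta(\beta)\}.$$
The boundaries using only $k_0$ or only $k_1$ attain these two values in the limit.

*Part (ii), infimum.* Extend $A_{k_1}$ to $[0,1]$ by the values $0$ and $1$ at the endpoints. These monotone functions converge to the continuous function $G_\theta$, so the convergence is uniform. By (11) and Jensen's inequality,
$$\alpha=E\,A_{k_1}(F_\Gamma(\tau))\ge E\,\breve G_\theta(F_\Gamma(\tau))-o(1)\ge\breve G_\theta(\beta)-o(1).$$

The function $G_\theta$ is convex on $[0,1/2]$ and concave on $[1/2,1]$. Hence $\breve G_\theta$ agrees with it up to a point $\beta^*\in(0,1/2)$ and then follows a straight line to $(1,1)$. For $\beta\le\beta^*$, the boundary using only $k_1$ attains the limit.

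For $\beta>\beta^*$, set $d_{k_1}=\gamma_{k_1}(\beta^*)$, choose $d_{k_0}$ so that (2) equals $\beta$, and set all other entries to zero. Because $k_0$ is fixed, $\Gamma_{k_0}$ is asymptotically independent of the standardized versions of $\Gamma_{k_1}$ and $U_{(k_1)}=\Gamma_{k_1}/\Gamma_{n+1}$. Also $(n+1)U_{(k_0)}/\Gamma_{k_0}\to1$. It follows that
$$P(\Gamma_{k_0}>d_{k_0})\to\frac{1-\beta}{1-\beta^*},\qquad1-\alpha\to\frac{1-\beta}{1-\beta^*}\{1-G_\theta(\beta^*)\}=1-\breve G_\theta(\beta).\qquad∎$$

#### A.1.5 Proof of Theorem 3.5

Let $m=\lceil n/\log n\rceil$. Let $\alpha'$ and $\beta'$ be (1) and (2) restricted to $k\le m$. By Theorem 3.4(i),
$$|\alpha'-\beta'|=O(1/\log n).\tag{13}$$

For $x\le\theta$ and $|x-y|/x\to0$, Taylor expansion gives $2f_s^\phi(x,y)\sim(x-y)^2/\{x(1-x)\}$. Therefore, uniformly over $m\le k\le k_1$ and with $x=k/n$,
$$u_k=x-(1+o(1))\,b\sqrt{x(1-x)/n},\qquad d_k=k-(1+o(1))\,b\sqrt{k(1-x)}.$$

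*Late crossings of the walk.* A crossing at $k>m$ implies
$$k-\Gamma_k\ge(1+o(1))\,b\sqrt{1-\theta}\,\sqrt k.$$
Lemma 5, with unit weights and $\rho=1+1/b$, gives
$$\beta-\beta'\le(\log n)^{-(1-\theta)+o(1)}.\tag{14}$$

*Late crossings of the order statistics.* Rényi's representation is
$$-\log(1-U_{(k)})=\sum_{j\le k}w_jE_j,\qquad w_j=\frac1{n+1-j},$$
jointly in $k$, with i.i.d. standard exponentials $E_j$. Uniformly in the same range,
$$\sum_{j\le k}w_j=-\log(1-x)+O(1/n),\qquad V_k:=\sum_{j\le k}w_j^2\sim\frac{x}{n(1-x)}.$$
A crossing at $k>m$ thus implies $\sum_{j\le k}w_j(1-E_j)\ge(1+o(1))\,b\sqrt{V_k}$. Since $V_{k_1}/V_m=O(\log n)$, Lemma 5 gives
$$0\le\alpha-\alpha'\le(\log n)^{-1+o(1)}.\tag{15}$$

*A matching lower bound.* By (13) and $\limsup\alpha<1$, the quantity $1-\beta'$ stays away from zero. By Chebyshev's inequality, there are constants $C,c>0$ such that, for large $n$, with probability at least $c$ the walk has no crossing up to $m$ and $\Gamma_m\le m+C\sqrt m$. Independence of the increments gives
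$$\beta-\beta'\ge c\,P\{\Gamma_{k_1-m}\le d_{k_1}-m-C\sqrt m\}.$$

The cutoff lies $(1+o(1))\,b\sqrt{1-\theta}$ standard deviations below the mean. By the Berry–Esseen theorem, the right side is $(\log n)^{-(1-\theta)+o(1)}$. Combining this with (13)–(15) proves the theorem. ∎

### A.2 Supporting lemmas and proofs

**Lemma 1.** *Let $h$ be integrable on bounded intervals. If $T_kh$ shows a sign pattern, so does $h$. If $v\ge0$ and $1\{x>d\}h-v$ shows a pattern beginning with $+$, so does $h-v$.*

*Proof.* The patterns used here alternate in sign, and a general pattern reduces to an alternating one by taking repeated signs from a set of positive measure. The function $H(x)=\int_0^xy^{k-1}h(y)\,dy$ has the sign of $T_kh$, and $H(0)=0$.

Suppose $H$ alternates strictly at $x_1<x_2<\cdots$, and put $x_0=0$. Then $H(x_i)-H(x_{i-1})$ has the sign of $H(x_i)$. So $h$ has that sign on a subset of $(x_{i-1},x_i)$ of positive measure.

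For the second assertion, the first point of the pattern must exceed $d$. The two functions therefore agree at all points of the pattern. ∎

The next lemma is a real-parameter form of the binomial–Poisson comparisons in [1, 9]; see also [2]. We give a direct proof.

**Lemma 2.** *For real $0<\ell\le a<c$,*
$$P(Y_{a,c}\le\ell)<P(Y_{a,c+1}\le\ell).$$
*In particular, $P(\Gamma_a\le a)>1/2$.*

*Proof.* Put $\nu=c-a$, $z=\ell/(c+1)$ and $\kappa=z/(1-z)$, so that $\kappa\le a/(\nu+1)$. Let $I_z$ denote the regularized incomplete beta function and $\mathrm B$ the beta function. The standard recurrence gives
$$P(Y_{a,c+1}\le\ell)=I_z(a,\nu)+\frac{z^a(1-z)^\nu}{\mathrm B(a,\nu)}\cdot\frac1\nu.$$
Substituting $t=z(1+w)$ in the beta integral gives
$$P(Y_{a,c}\le\ell)=I_z(a,\nu)+\frac{z^a(1-z)^\nu}{\mathrm B(a,\nu)}\,J(\kappa),$$
where
$$J(\kappa)=\int_0^{1/c}(1+\kappa)(1+w)^{a-1}(1-\kappa w)^{\nu-1}\,dw.$$
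We must show that $J(\kappa)<1/\nu$.

The $\kappa$-derivative of the integrand has the sign of $1-w(\nu-1+\nu\kappa)$. This is positive, since $w\le1/c$ and $\nu\kappa<a$. It is therefore enough to take $\kappa=a/(\nu+1)$.

For this value, $(1+w)^a(1-\kappa w)^{\nu+1}\le e^{aw-(\nu+1)\kappa w}=1$. Hence
$$J(\kappa)<(1+\kappa)\int_0^{1/c}\frac{dw}{(1-\kappa w)^2}=\frac{1+\kappa}{c-\kappa}=\frac1\nu.$$

For the last assertion, $P(Y_{a,2a}\le a)=1/2$ by symmetry, and $Y_{a,c}\Rightarrow\Gamma_a$ as $c\to\infty$. ∎

**Lemma 3.** *Let $0<a\le n$ be real, and let $L$ be the density of $\Gamma_a$ divided by that of $Y_a$, on $(0,n+1)$. Put $y_a=a+1-\sqrt{a+1}$.*

*(i) $L$ decreases on $(0,a+1)$ and increases on $(a+1,n+1)$.*

*(ii) The total variation distance between $\Gamma_a$ and $Y_a$ is at most $(a+1)/(n+1)$.*

*(iii) $L\ge1$ on $(0,y_a]$.*

*(iv) $P(\Gamma_a\le y_a)>\Phi(-1)$.*

*Proof.* Put $c=n+1$ and $q=c-a-1\ge0$. Then
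$$L(y)=\frac{c^a\,\Gamma(q+1)}{\Gamma(c)}\,e^{-y}(1-y/c)^{-q},\qquad(\log L)'(y)=\frac{y-a-1}{c-y},$$
which proves (i).

Define $R(t)=\log\{\Gamma(t+1)e^t/t^t\}$, with $R(0)=0$. The digamma bound $\psi(t)<\log t-1/(2t)$ gives $R'(t)<1/(2t)$. Substitution yields $\log L(a+1)=R(q)-R(c)$, understood as a limit if $q=0$. Hence $L\ge\sqrt{q/c}\ge q/c$, and the total variation distance is at most $1-q/c$. This is (ii).

For (iii), put $r=\sqrt{a+1}$, so that $c=q+r^2$. Then
$$\log L(y_a)=\Delta(r):=\int_0^r\frac{w\,dw}{q+w}-R(q+r^2)+R(q).$$
Both $\int_0^1w(q+w)^{-1}dw$ and $R(q+1)-R(q)$ equal $1-q\log(1+1/q)$, read as $1$ when $q=0$. So $\Delta(1)=0$. For $r\ge1$,
$$\Delta'(r)\ge\frac r{q+r}-\frac r{q+r^2}\ge0.$$
Thus $L(y_a)\ge1$, and (i) completes the proof of (iii).

For (iv) we use the signed likelihood root; compare [8]. Write $W=\Gamma_a/a$ and $Z=z(W)$, where
$$z(w)=\operatorname{sgn}(w-1)\sqrt{2a(w-1-\log w)}.$$
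The density of $Z$ is proportional to $e^{-z^2/2}\,z/(w-1)$, and
$$\Big(\frac{z}{w-1}\Big)^2=2a\int_0^1\frac{t\,dt}{1+t(w-1)}$$
decreases in $w$. Hence $Z$ is stochastically smaller than a standard normal variable.

At $w=y_a/a=r/(r+1)$, the same integral gives
$$z^2\le\frac{a(1-w)^2}{w}=\frac{r-1}r<1.$$
Therefore $P(\Gamma_a\le y_a)\ge\Phi(z)>\Phi(-1)$. ∎

**Lemma 4.** *Let $0<a\le n$, and let $\varphi:(0,\infty)\to[0,1]$ be nonincreasing. If $E\varphi(\Gamma_a)=\beta\in(0,\Phi(-1)]$, then $E\varphi(Y_a)\ge A_a(\beta)$.*

*Proof.* By Lemma 3, $x=\gamma_a(\beta)<y_a$ and $\kappa=L(x)\ge1$. Consider
$$H(t)=P(\Gamma_a\le t)-\kappa P(Y_a\le t).$$
By Lemma 3(i), $H$ increases from $0$ on $(0,x)$, then decreases, and finally increases to $H(\infty)=1-\kappa\le0$. Its maximum on $[0,\infty]$ is thus $H(x)$.

Writing $\varphi$ as a mixture of indicators $1\{\cdot\le t\}$ gives
$$\beta-\kappa E\varphi(Y_a)\le H(x)=\beta-\kappa A_a(\beta).\qquad∎$$

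The last lemma is a standard peeling bound.

**Lemma 5.** *Let $X_k=\sum_{j\le k}w_j(1-E_j)$ and $V_k=\sum_{j\le k}w_j^2$, where $w_j>0$ and the $E_j$ are i.i.d. standard exponentials. For $z>0$ and $\rho>1$,*
$$P\{X_k\ge z\sqrt{V_k}\text{ for some }m\le k\le k_1\}\le\Big(1+\frac{\log(V_{k_1}/V_m)}{\log\rho}\Big)e^{-z^2/(2\rho)}.$$

*Proof.* Since $e^y/(1+y)\le e^{y^2/2}$ for $y\ge0$, the process $\exp(tX_k-t^2V_k/2)$ is a supermartingale for every $t\ge0$.

On a block of indices with $V\le V_k<\rho V$, take $t=z/(\rho\sqrt V)$. A crossing in this block makes the exponent at least $z^2/(2\rho)$. Apply the maximal inequality and sum over the blocks. ∎
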